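\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Noether symmetries and regularity of minimizers\\
in higher-order problems of the calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional variational problems of order $m$ whose
Lagrangian is smooth and, in the highest derivative, superlinear with
positive definite Hessian. Our main theorem says that, for a scalar
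unknown, $m$ linearly independent Noether point symmetries make every
minimizer smooth. No growth condition is placed on the derivatives of the
Lagrangian, and the symmetries may have fixed points. Under Tonelli's
coercivity condition, the Lavrentiev phenomenon is then excluded. The
number $m$ is exact: every Lie algebra of analytic planar vector fields of
smaller dimension preserves a locally defined Lagrangian of the same kind
with a Lavrentiev gap. For vector unknowns, we determine which locally free
actions force regularity at a given jet.
\end{abstract}

\section{Introduction and preliminaries}

Let $m,n\ge1$. We are concerned with the minimizers of
\begin{equation}
\label{Pm}
I[x]=\int_a^b\LL\bigl(t,x(t),\dot x(t),\ldots,x^{(m)}(t)\bigr)\,dt
\tag{$P_m$}
\end{equation}
among the functions $x\in W^{m,1}([a,b];\R^n)$ whose derivatives of order
less than $m$ are prescribed at $a$ and $b$. Tonelli's theorem (see
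\cite{CV90}) provides a minimizer when $\LL$ is smooth on the whole space,
convex in $x^{(m)}$, and
\begin{equation}
\label{coer}
\LL\ge\theta(|x^{(m)}|),\qquad \theta\text{ continuous},\qquad
\lim_{r\to\infty}\theta(r)/r=+\infty .
\end{equation}
This minimizer may have an unbounded derivative of order $m$, and its action
may be smaller than the infimum over $W^{m,\infty}$. The latter is the
Lavrentiev phenomenon. Ball and Mizel \cite{BM} showed that both happen for
$m=n=1$ and polynomial Lagrangians with $\LL_{\dot x\dot x}>0$.

For $m=1$, invariance under time translations is enough to exclude these
pathologies \cite{CV85}. For $m\ge2$ it is not: Sarychev \cite{Sar} found an
autonomous second-order problem with a Lavrentiev gap. Ferriero
\cite{Fer05} excluded the gap, under continuity and convexity assumptions,
for Lagrangians $\LL(x^{(m-1)},x^{(m)})$. In general, Clarke and Vinter
\cite{CV90} proved that $x^{(m)}$ is locally bounded outside a closed null
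set. The criteria for full regularity in \cite{CV90,ST,BBM} require bounds on
partial derivatives, or subgradients, of $\LL$ in the lower-order variables.

Sidi Ammi and Torres \cite{SAT} asked for regularity conditions proper to
higher-order problems, and in particular for what has to be added to
autonomy. They also asked whether Ferriero's Lagrangians have regular
minimizers. The condition they propose bounds
$|\partial\LL/\partial x^{(m)}|$ from below by a positive quantity. It cannot
hold together with \eqref{coer}, which gives $\LL$ a critical point in its
last variable.

We give a different answer: what autonomy lacks at order $m$ is $m-1$ further
symmetries. For smooth Lagrangians that are superlinear, with positive
definite Hessian, in $x^{(m)}$, we prove the following.
\begin{enumerate}
\item[(i)] If $n=1$ and $\LL$ has $m$ linearly independent Noether point
symmetries, then all minimizers are smooth, up to the end points
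(Theorem~\ref{thm:main}). It does not matter what the symmetries are, or how
they degenerate.
\item[(ii)] For $n=1$, no Lie algebra of analytic vector fields of dimension
less than $m$ has this effect on all locally defined Lagrangians
(Corollary~\ref{cor:dim}).
\item[(iii)] For any $n$, a Lie algebra that acts freely at a jet of order
$m-1$ forces regularity there if and only if its dimension is at least $mn$,
or one of its elements has an orbit that is a graph with this jet
(Theorem~\ref{thm:free}). For $m=1$, the fields must have a time component
independent of $x$, as all symmetries then do.
\end{enumerate}
For example, a scalar Lagrangian $\LL(x^{(m-1)},x^{(m)})$ has $m$ symmetries:
time translation and the addition of polynomials of degree at most $m-2$.
Autonomy at order two supplies only one.

The closest earlier work is of first order. Torres \cite{Tor} stressed the
role of Noether's theorem in Lipschitzian regularity, starting from the
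autonomous problem. Ferriero \cite{Fer13} obtained Tonelli's \emph{partial}
regularity for continuous invariant Lagrangians. We know of no earlier form
of (i)--(iii) for $m\ge2$. Even for $m=1$, statement (i) appears to be new at
the zeros of the symmetry.

Such zeros are the main difficulty, because Noether's integrals degenerate
there. We show that a fixed jet forces $\LL$ to be exactly quadratic in
$x^{(m)}$ over that jet. Apart from one first-order case, which we treat
separately, $\LL$ is then nearly quadratic on a region that is unbounded in
$x^{(m)}$, and an arc of finite action is trapped over this region. Several
tools are borrowed: the passage to a graded symmetry algebra follows Tanaka
\cite{Tan}, the final iteration is of Campanato's type \cite{Cam}, and the
counterexamples use the penalization idea of Mani\`a \cite{Man} and Davie
\cite{Dav}.

\section{Outline of the paper and hypotheses}

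Section~\ref{sec:tools} contains a test for regularity and some consequences
of invariance. Free actions are treated in \S\ref{sec:free}. The main theorem
is stated in \S\ref{sec:scalar} and proved in \S\ref{sec:alg} and
\S\ref{sec:an}.

Let $J=\R\times(\R^n)^m$ be the space of jets $z=(t,x_0,\ldots,x_{m-1})$. We
write $x=x_0$ and $w=x_m$. A \emph{Tonelli Lagrangian} on an open set
$U\subset J$ is a function $\LL(z,w)$ such that:
\begin{description}
\item[(H1)] $\LL\in C^\infty(U\times\R^n)$;
\item[(H2)] $\LL_{ww}$ is positive definite everywhere;
\item[(H3)] $\LL(z,w)/|w|\to+\infty$ as $|w|\to\infty$, locally uniformly in
$z$.
\end{description}
All Lagrangians below are of this kind.

An \emph{arc} is a function $x\in W^{m,1}([a,b];\R^n)$ whose jet
$z_x(t)=(t,x(t),\ldots,x^{(m-1)}(t))$ stays in $U$. It is a \emph{minimizer}
if its action is finite and least among the arcs with the same end jets. A
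time $\tau$ is \emph{regular} if $x$ is $C^\infty$ on a neighbourhood of
$\tau$ in $[a,b]$, and \emph{singular} otherwise. Near a regular time a
minimizer is an \emph{extremal}, that is, a smooth solution of the
Euler--Lagrange equation. We say that $\LL$ is \emph{regular at $z^*$} if
$z_x(\tau)=z^*$ implies that $\tau$ is regular, for every minimizer $x$ in
any open subset of $U$. This includes local minimizers for the $C^{m-1}$
topology.

A \emph{point field} is a smooth vector field
$V=\xi(t,x)\partial_t+\eta(t,x)\cdot\partial_x$. Let $D$ be the total
derivative and $Q=\eta-\xi x_1$. The prolongation of $V$, also denoted by
$V$, has $x_j$-component $\eta_j=D^jQ+\xi x_{j+1}$. We call $V$ a
\emph{symmetry} of $\LL$ near $z^*$ if
\begin{equation}
\label{sym}
V\LL+\LL\,D\xi=DB
\end{equation}
for $z$ near $z^*$ and all $w$, with some smooth function $B(z)$. The germs of
these fields form a Lie algebra $\g(\LL,z^*)$.

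We use the following classical facts \cite[Chapters 4 and 5]{Olv}. The notion
of symmetry is invariant under changes of the variables $(t,x)$. Condition
\eqref{sym} is locally equivalent to the vanishing of the Euler--Lagrange
expression of its left side. A symmetry of $\LL$ is a symmetry of its
Euler--Lagrange equation, so $Q$ solves the linearized equation along each
extremal. Finally, along an extremal put $p_{m-1}=\LL_w$,
$p_{j-1}=\LL_{x_j}-\dot p_j$, and
\[
\lambda=\LL\,dt+\sum_{j<m}p_j\cdot(dx_j-x_{j+1}\,dt).
\]
Noether's theorem states that $\lambda(V)-B$ is constant.

Set $X=\partial_t+\sum_{j\le m-2}x_{j+1}\cdot\partial_{x_j}$. Let $\mathcal V$
be the span of the $x_{m-1}$-directions and let
$\mathcal C=\R X\oplus\mathcal V$ be the contact distribution on $J$. A point
field is \emph{tangent at $z$} if $V(z)\in\mathcal C\setminus\mathcal V$, that
is,
\[
\xi\ne0,\qquad Q=DQ=\cdots=D^{m-2}Q=0\qquad\text{at }z .
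\]
For $m=1$ this only says that $\xi\ne0$. A Lie algebra of point fields is
\emph{free at $z$} if $V\mapsto V(z)\in T_zJ$ is injective on it.

\begin{remark}
\label{rem:norm}
By translating $t$ and subtracting a polynomial from $x$, we can move any jet
to $0\in J$. For an arc with $z_x(0)=0$ we write
$\nu(t)=\int_0^t|x^{(m)}|$. Then
\begin{equation}
\label{nu}
|x^{(j)}(t)|\le\nu(t)\,t^{m-1-j}\qquad(t>0,\ j<m).
\end{equation}
\end{remark}

\section{Regular times and the invariance condition}
\label{sec:tools}

Let $\E(z,\bar w,w)=\LL(z,w)-\LL(z,\bar w)-\LL_w(z,\bar w)\cdot(w-\bar w)$ be
the Weierstrass excess. If $\LL_{ww}(z,v)\ge c$ for $|v-\bar w|\le N$, then
convexity gives, with $u=|w-\bar w|$,
\[
\E\ge\frac c2\min(u^2,Nu)\ge\frac c2\,\frac{u^2}{1+u/N}.
\]
If this holds along functions $z(t),\bar w(t),w(t)$ on an interval of length
at most $r$, the Cauchy--Schwarz inequality yields
\begin{equation}
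\label{excess}
\int\E\,dt\ge\frac c2\,\frac{A^2}{r+A/N},\qquad A=\int|w-\bar w|\,dt .
\end{equation}

The next lemma is a smooth version of the partial regularity theorem of
Clarke and Vinter \cite{CV90}. We include a proof.

\begin{lemma}
\label{lem:reg}
Let $x$ be a minimizer. Suppose that the mean values of $|x^{(m)}|$ are
bounded on a sequence of compact intervals containing $\tau$, with lengths
$r_i\downarrow0$. Then $\tau$ is regular. In particular, the regular times
form a relatively open set of full measure.
\end{lemma}

\begin{proof}
After a slight enlargement, the intervals $[s_i,s_i+r_i]$ are neighbourhoods
of $\tau$ in $[a,b]$. Let $T_i$ be the Taylor polynomial of $x$ of degree
$m-1$ at $s_i$. Substitute $t=s_i+r_i\vartheta$ and
$x=T_i+r_i^my(\vartheta)$, and divide the action by $r_i$. The new
Lagrangians converge in $C^\infty_{\rm loc}$ to $\ell(w)=\LL(z_x(\tau),w)$.
The rescaled arcs have zero jet at $\vartheta=0$. Their jets at $\vartheta=1$
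are bounded, and we may assume that they converge.

The extremals of $\ell$ with zero initial jet are given by
$y^{(m)}=\nabla\ell^*(P)$, where $\ell^*$ is the Legendre transform and $P$ is
a polynomial of degree less than $m$. Their final jet is equivalent to the
first $m$ moments of $y^{(m)}$. These moments form the gradient of
$P\mapsto\int_0^1\ell^*(P)$, a superlinear function with positive definite
Hessian. So the shooting map of $\ell$ is a diffeomorphism onto $\R^{mn}$. By
smooth dependence of solutions and the inverse function theorem, for large
$i$ there is an extremal $\bar x$ of $\LL$ on $[s_i,s_i+r_i]$ with the same end
jets as $x$, and with $\bar w=\bar x^{(m)}$ bounded independently of $i$.

Put $A=\int|x^{(m)}-\bar w|\le Cr_i$, so that $|z_x-z_{\bar x}|\le CA$. Expand
$\LL(z_x,\bar w)$ and $\LL_w(z_x,\bar w)$ about $z_{\bar x}$. The first
variation at $\bar x$ vanishes, so on this interval
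\[
0\ge I[x]-I[\bar x]\ge\int\E(z_x,\bar w,x^{(m)})\,dt-CA^2
\ge\Bigl(\frac{c'}{r_i}-C\Bigr)A^2
\]
by \eqref{excess} with $N=1$. Hence $x=\bar x$ for large $i$. The last
assertion follows by considering the Lebesgue points of $x^{(m)}$.
\end{proof}

One-sided intervals are allowed in Lemma~\ref{lem:reg}, and time can be
reversed. To prove regularity at $0\in J$, it will therefore suffice to
consider a minimizer on $[0,T]$ with $z_x(0)=0$ and $T$ small, and to show
that
\begin{equation}
\label{goal}
\liminf_{r\downarrow0}\nu(r)/r<\infty .
\end{equation}

\begin{lemma}
\label{lem:sym}
Let $V$ be a symmetry of $\LL$ near $z^*=(\tau,x_0^*,\ldots,x_{m-1}^*)$.
\begin{enumerate}
\item[(a)] If $m=1$, then $\xi_x=0$.
\item[(b)] If $n=1$, then $\sigma=\log\LL_{ww}$ satisfies
\begin{equation}
\label{kappa}
V\sigma=\kappa(V):=(2m-1)\xi_t-2\eta_x+(2m+1)\xi_x\,x_1 .
\end{equation}
\item[(c)] If $n=1$ and $V$ vanishes to infinite order at $(\tau,x_0^*)$,
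then $V=0$ near that point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a tangent vector $\zeta=(\zeta^t,\zeta^x)$ at $z$ with $\zeta^t>0$,
put $F(\zeta)=\zeta^t\LL(z,\zeta^x/\zeta^t)$. If $\zeta_s$ is transported by
the flow of $V$, then \eqref{sym} reads $\frac d{ds}F(\zeta_s)=dB(\zeta_s)$.
If $\xi_x\ne0$ at some point, choose $\zeta_0$ there with $\zeta_0^t=0$ and
$\xi_x\cdot\zeta_0^x>0$. Then $\zeta_s^t>0$ for small $s>0$, and $F(\zeta_s)$
stays bounded as $s\downarrow0$. This contradicts (H3).

(b) In view of (a), for every $m$ the function $D\xi$ does not depend on $w$,
and $\eta_m$ and $DB$ are affine in $w$. The recursion
$\eta_{j+1}=D\eta_j-x_{j+1}D\xi$ gives $\partial_w\eta_m=Q_x-mD\xi$. Now
differentiate \eqref{sym} twice in $w$.

(c) Let $m=1$. The field $V$ is a symmetry of the Euler--Lagrange equation
$\ddot x=f(t,x,\dot x)$. Thus
$\eta_{tt}+(2\eta_{tx}-\xi_{tt})w+\eta_{xx}w^2$ is a linear function, with
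smooth coefficients, of the $1$-jet of $V$. Taking three values of $w$, the
same holds for each of its three coefficients. One differentiation expresses
all third derivatives of $V$ linearly through its $2$-jet. So the $2$-jet
solves a linear differential equation along each segment, and it vanishes.

Let $m\ge2$, and take an extremal $\gamma$ with $z_\gamma(\tau)=z^*$. Along
any extremal, $Q$ solves a nonsingular linear equation of order $2m$. So
$Q=0$ along the extremals close to $\gamma$ that pass through $(\tau,x_0^*)$.
Vary their first and second derivatives at $\tau$. The map from these two
parameters to $(x(t_1),\dot x(t_1))$ has Jacobian
$\frac12(t_1-\tau)^2(1+o(1))$. Hence, for $t_1>\tau$ close to $\tau$, the
function $Q=\eta-\xi x_1$ vanishes near $(t_1,\gamma(t_1),\dot\gamma(t_1))$,
and $V=0$ near $(t_1,\gamma(t_1))$. It follows that $Q=0$ along \emph{all}
extremals close to $\gamma$. So $V=0$ near $(\tau,x_0^*)$.
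\end{proof}

By (a), for all $m$ and $n$ the flow of a symmetry preserves $\mathcal V$ as
well as $\mathcal C$, and acts affinely on $w$.

\section{Main results}

\subsection{Free actions}
\label{sec:free}

Here $n$ is arbitrary. We begin with a criterion that needs no freeness.

\begin{proposition}
\label{prop:tan}
If some symmetry of $\LL$ is tangent at $z^*$, then $\LL$ is regular at $z^*$.
\end{proposition}

\begin{example}
For $\LL(x^{(m-1)},x^{(m)})$, the fields $\partial_t+P(t)\cdot\partial_x$ with
$\deg P\le m-2$ are symmetries, and one of them is tangent at any given jet.
Under (H1)--(H3), this answers the question of \cite{SAT} on consecutive
derivatives; compare \cite{BBM}, which treats much rougher Lagrangians. For
an arbitrary autonomous Lagrangian, $\partial_t$ is tangent wherever
$x_1=\cdots=x_{m-1}=0$. In particular, the arc $kt^{5/3}$, $k\ne0$, discussed
in \cite{SAT} minimizes no autonomous second-order Tonelli problem on
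$[0,1]$.
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:tan}]
We may assume $\xi>0$. Choose coordinates $(s,y)$ in which $V=\partial_s$,
with $s=s(t)$ if $m=1$. Then $Ds=1/\xi>0$ at $z^*$. Near $z^*$ this change of
variables maps arcs to arcs and is affine and invertible in $w$. So it
preserves (H1)--(H3), minimizers and regular times, and we may assume that
$V=\partial_t$. Subtracting from $\LL$ the total derivative of a
$t$-primitive of $B$, we make $\LL$ autonomous. Tangency now says that
$x_1^*=\cdots=x_{m-1}^*=0$, and after a translation $z^*=0$.

Let $x$ be a minimizer on $[0,T]$ with $z_x(0)=0$. To prove \eqref{goal} we
may assume that $\nu=\nu(r)>r$ for small $r$. Then
$|x^{(j)}(r)|\le\nu^{m-j}$ by \eqref{nu}. So the Hermite polynomial of degree
at most $2m-1$ on $[0,\nu]$ that joins the zero data to
$(x^{(j)}(r))_{j<m}$ has its $m$th derivative bounded independently of $r$.

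By Lemma~\ref{lem:reg}, we can fix a smooth function $\chi$ that equals $1$
near $0$, equals $0$ near $T$, and has $\chi'$ supported in an open interval
of regular times. Continue the Hermite polynomial on $[\nu,T]$ by
\[
t\mapsto x\bigl(t-(\nu-r)\chi(t)\bigr).
\]
This is a competitor, and by autonomy its action is $\int_r^T\LL\,dt+O(\nu)$,
the integral being taken along $x$. Hence $\int_0^r\LL\,dt\le C\nu$. By (H3),
$\LL\ge(C+1)|w|-C'$ along $x$, so $\nu\le C'r$.
\end{proof}

\begin{theorem}
\label{thm:free}
Let $\g$ be a Lie algebra of point fields that is free at $z^*$. If $m=1$,
assume that $\xi_x=0$ for its elements. The following are equivalent:
\begin{enumerate}
\item[(a)] every Tonelli Lagrangian defined near $z^*$ with
$\g\subset\g(\LL,z^*)$ is regular at $z^*$;
\item[(b)] $\dim\g\ge mn$, or some element of $\g$ is tangent at $z^*$.
\end{enumerate}
If (b) fails, there is a Tonelli Lagrangian on a neighbourhood of $z^*$ that
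satisfies \eqref{sym} with $B=0$ for all $V\in\g$ and has the following
property. For suitable boundary data with initial jet $z^*$, there is a
Lavrentiev gap, a minimizer exists, and every minimizer is singular at the
initial time.
\end{theorem}

\begin{proof}
\emph{Sufficiency of (b).} By Proposition~\ref{prop:tan}, we may assume that
$\dim\g\ge mn$. Shrink $U$ so that $\g$ is a free algebra of symmetries
throughout $U$. Suppose that a minimizer in $U$ has a singular time. Then
some component of its set of regular times has a singular end point $\tau$.
We show that $w=x^{(m)}$ is bounded on this component near $\tau$, which
contradicts Lemma~\ref{lem:reg}.

By Noether's theorem, $\lambda(V)$ is bounded on the component for each
$V\in\g$. Put $H=w\cdot\LL_w-\LL$, so that $\lambda(X)=-H$ and
$\lambda|_{\mathcal V}=\LL_w$. As $|w|\to\infty$ we have $|\LL_w|\to\infty$ by
(H3). Also $H/|\LL_w|\to\infty$, because
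$H\ge R|\LL_w|-\max_{|v|\le R}\LL(z,v)$ for every $R$.

If $\dim\g=mn+1=\dim J$, then $\lambda$ is bounded, and so is $w$. Otherwise,
Frobenius' theorem gives an invariant function $h$ near $z_x(\tau)$ with
$dh\ne0$ and $h(z_x(\tau))=0$. The covector $\lambda$ stays at bounded
distance from $\R\,dh$. With $\alpha=Xh$ and $\beta=h_{x_{m-1}}$, this gives
\begin{equation}
\label{rel}
\alpha\LL_w+H\beta=O(1).
\end{equation}
If $\beta\ne0$ at $z_x(\tau)$, then \eqref{rel} bounds $w$.

Suppose that $\beta=0$ at $z_x(\tau)$. The flows of $\g$ are locally
transitive on $\{h=0\}$ and preserve $h$ and $\mathcal V$. So $\beta=0$ on
this hypersurface, and $|\beta|\le C|h|$. Moreover $\alpha\ne0$ at
$z_x(\tau)$. Otherwise $\mathcal C$ would be tangent to the hypersurface for
the same reason, whereas $\mathcal C$ and its iterated brackets span $TJ$.
From $\dot h=\alpha+\beta\cdot w$ and Gronwall's lemma we get
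$|h|\le C|t-\tau|$. Since $|H|\le|w||\LL_w|+C$, relation \eqref{rel} yields
\[
|\LL_w|\le C+C|t-\tau|\,|w|\,|\LL_w| .
\]
Hence there are $R,c>0$ such that, at each time near $\tau$, either
$|w|\le R$ or $|w|\ge c/|t-\tau|$. As $w$ is continuous on the component, the
same alternative holds at all times close to $\tau$. As $w$ is integrable, it
is the first.

\smallskip
\emph{Necessity of (b).} Suppose that (b) fails, and let $z^*=0$. The space
$S=\{V(0):V\in\g\}$ has codimension at least two, and
$\partial_t\notin S+\mathcal V$. By Frobenius' theorem there are invariant
functions $s,y$ that vanish at $0$, have independent differentials, and
satisfy $ds(\partial_t)=1$ and $ds|_{\mathcal V}=0$ at $0$. Subtracting a
function of $s$ from $y$, we arrange that $y=0$ on the $t$-axis.

Give $t$ the weight $1$ and $x_j$ the weight $m-j$. Let $y_k$ be the part of
lowest weight $k$ in the Taylor series of $y$. If $0<\delta\le\frac14$ and an
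arc from $0$ satisfies $\nu(t)\le Ct^{1-\delta}$ at a small time $t$, then by
\eqref{nu}, at that time,
\begin{equation}
\label{sy}
s=t+O(t^{3/2}),\qquad y=O(t^{k(1-\delta)}),\qquad
y-y_k=O(t^{(k+1)(1-\delta)}).
\end{equation}

Put $\delta_0=1/(2k+2)$. Take distinct
$\varepsilon_1,\ldots,\varepsilon_m\in(0,\delta_0)$ and let
$\gamma(t)=\sum_ic_it^{m-\varepsilon_i}$ with $c_i\in\R^n$. Then
$\gamma\in W^{m,2}$. The derivatives of $\gamma$ of order less than $m$ at
$t=1$ can be prescribed freely, by a Vandermonde determinant. We choose them
so that $y_k(z_\gamma(1))\ne0$. Every monomial of $y_k$ contains a component of
some $x_j$, so $y_k(z_\gamma(t))$ is a nonzero finite sum of powers of $t$ with
exponents in $(0,k)$. By \eqref{sy} with $\delta=\delta_0$, we get
$|y(z_\gamma(t))|\ge ct^{\mu_0}$ for small $t$, with $0<\mu_0<k$.

Fix $\mu\in(\mu_0,k)$, and $\delta\in(0,\delta_0)$ with $k(1-\delta)>\mu$. Let
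$G(s,y)\ge0$ be a smooth function that is positive exactly on
$\{s>0,\ |y|<s^\mu\}$. For a small $T_0$, we have $G=0$ along $\gamma$ on
$[0,T_0]$, while every arc from $0$ satisfies
\begin{equation}
\label{trap}
0<t\le T_0,\quad\nu(t)\le t^{1-\delta}\quad\Longrightarrow\quad
t/2\le s\le2t,\quad|y|\le s^\mu/2 .
\end{equation}
Let $G_0(u)>0$ be the minimum of $G$ on $\{u/4\le s\le2u,\ |y|\le s^\mu/2\}$.
Choose a smooth, positive, convex, increasing function $\Psi$ such that
\[
\tfrac u4\,G_0(u)\,\Psi(u^{-2\delta}/64)\ge1\qquad(0<u\le T_0).
\]

The local group generated by $\g$ acts freely near $0$ and affinely on $w$.
Set $f=1$ and $W=w$ over a transversal to its orbits through $0$, and
transport these functions so that $Vf+fD\xi=0$ and $VW=0$ for all $V\in\g$.
Then $f=f(z)$, and $W$ is an invertible affine function of $w$. On a small
neighbourhood $U$ of $0$ we have $\frac12\le f\le2$ and
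$|w|/2-1\le|W|\le2|w|+1$. Define the invariant Tonelli Lagrangian
\begin{equation}
\label{example}
\LL=f\,\bigl\{|W|^2+G(s,y)\,\Psi(|W|^2)\bigr\}.
\end{equation}
Take the boundary data of $\gamma$ on $[0,T]$, with $T\le T_0$ so small that
$I[\gamma]<1$ and $T^{-\delta}\ge8$.

Let $x$ be a competitor with $x^{(m)}$ bounded near $0$. Then
$\nu(t)<t^{1-\delta}$ for small $t>0$. On the other hand
$\nu(T)>T^{1-\delta}$, by \eqref{trap} and because $G=0$ at the final jet. Let
$u$ be the first positive time with $\nu(u)=u^{1-\delta}$. On $[u/2,u]$ we have
$G\ge G_0(u)$, and the mean of $|x^{(m)}|$ is at least $u^{-\delta}/2$. So the
mean of $|W|$ is at least $u^{-\delta}/8$, and Jensen's inequality gives
$I[x]\ge1$. This proves the gap, and shows that any minimizer is singular at
$0$.

Finally, competitors with action at most $1$ satisfy
$\int|x^{(m)}|^2\le C$. For small $T$ their jets stay in a fixed compact
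subset of $U$, and the direct method gives a minimizer.
\end{proof}

\subsection{Regularity for scalar problems with $m$ symmetries}
\label{sec:scalar}

For a scalar unknown, freeness can be dropped altogether.

\begin{theorem}
\label{thm:main}
Let $n=1$ and let $\LL$ be a Tonelli Lagrangian of order $m\ge1$. If
$\dim\g(\LL,z^*)\ge m$, then $\LL$ is regular at $z^*$.
\end{theorem}

\begin{corollary}
\label{cor:glob}
Let $n=1$ and let $\LL$ be a Tonelli Lagrangian on $(a',b')\times\R^m$, where
$a'<a<b<b'$. Suppose that $m$ point fields on $(a',b')\times\R$, linearly
independent over $\R$, are symmetries of $\LL$ near every jet. Then every
minimizer of \eqref{Pm} belongs to $C^\infty([a,b])$ and solves the
Euler--Lagrange equation. If \eqref{coer} holds as well, then for all boundary
data
\[
\min_{W^{m,1}}I=\min_{W^{m,\infty}}I=\min_{C^\infty}I .
\]
\end{corollary}

\begin{corollary}
\label{cor:dim}
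Let $n=1$ and let $\g$ be a Lie algebra of real-analytic vector fields on a
connected open set $\Omega\subset\R^2$. If $\dim\g\ge m$, then every Tonelli
Lagrangian of order $m$ that is defined on an open set of jets over $\Omega$
and has these symmetries has only smooth minimizers. If $\dim\g<m$, then some
such Lagrangian has a singular minimizer and a Lavrentiev gap.
\end{corollary}

\begin{example}
Let $K$ be the curvature of a plane graph and $s$ its arc length. Consider
$\int F(K,K_s)\,ds$, where $F$ is smooth and satisfies (H2) and (H3) in $K_s$.
This problem has order three and is invariant under the three-dimensional
Euclidean group. So its minimizers are smooth, however $F$ depends on $K$. For
the fourth-order functionals $\int F(K,K_s,K_{ss})\,ds$, the construction
\eqref{example} gives a locally defined $F$ with a Lavrentiev gap.
\end{example}

\begin{example}
\label{ex:aut}
For $m\ge2$, apply the construction \eqref{example} to the algebra spanned by
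$\partial_t$ and the fields $t^i\partial_x$, $0\le i\le m-3$, at the jet
$(0,\ldots,0,1)$. We can take $f=1$, $W=w$, $s=x_{m-2}$ and $y=x_{m-1}-1$. The
Lagrangian is then autonomous, defined on the whole space, and satisfies
\eqref{coer}, and the proof of the gap applies to all competitors. For $m=1$,
take $\g=0$, $s=t$ and $y=x$. Thus $m$ cannot be replaced by $m-1$ in
Corollary~\ref{cor:glob}.
\end{example}

\begin{remark}
For $n\ge2$, freeness cannot be dropped from Theorem~\ref{thm:free}. Add to
the Lagrangian of Example~\ref{ex:aut} the squares of the $m$th derivatives of
$n-1$ further components. The gap persists, although there are now at least
$m-1+2m(n-1)\ge mn$ independent symmetries.
\end{remark}

\begin{proof}[Proof of the corollaries]
By Lemma~\ref{lem:sym}(c), the set where a symmetry vanishes to infinite order
is open and closed. So the fields of Corollary~\ref{cor:glob} have independent
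germs at every point. That corollary now follows from Theorem~\ref{thm:main}
and Tonelli's theorem. The first assertion of Corollary~\ref{cor:dim} follows
in the same way, by analyticity.

Let $k=\dim\g<m$, and let $Q_1,\ldots,Q_k$ correspond to a basis of $\g$. Over
a rectangle in $\Omega$ they are linearly independent functions of
$(t,x_0,x_1)$. So $\det(Q_i(P_l))\ne0$ for some points $P_1,\ldots,P_k$, which
we may take with distinct times. Choose a polynomial whose graph runs in the
rectangle and whose $1$-jets at these times are close to the $P_l$. Along it,
the $Q_i$ are linearly independent analytic functions of $t$. Hence their
Wronskian $\det(D^jQ_i)_{j<k}$ is nonzero at some jet $z^*$. As $k-1\le m-2$,
no nonzero $V\in\g$ has $V(z^*)\in\mathcal C$. So $\g$ is free at $z^*$ and has
no tangent element there; for $k=0$ this holds at any jet.
Theorem~\ref{thm:free} applies.
\end{proof}

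We turn to the proof of Theorem~\ref{thm:main}. From now on $n=1$, $z^*=0$,
and $\g=\g(\LL,0)$ has dimension at least $m$. If $\g$ is free at $0$, then
Theorem~\ref{thm:free} applies. \emph{We therefore assume that some nonzero
element of $\g$ vanishes at $0\in J$.}

\subsection{Symmetries that fix a jet}
\label{sec:alg}

We say that the monomial fields
\[
t^{i+1}x^p\partial_t\qquad\text{and}\qquad t^ix^{p+1}\partial_x
\]
have \emph{degree} $p$ and \emph{$a$-weight} $i+ap$. By \emph{weight} we mean
$m$-weight. By Lemma~\ref{lem:sym}(c), a nonzero $V\in\g$ has a nonzero Taylor
series. The lowest weight in this series is the \emph{order} of $V$, and the
terms of that weight form its \emph{leading part}. Put
\[
Y_k=t^k\partial_x,\qquad K_0=t\partial_t+(m-\tfrac12)x\partial_x,\qquad
K_1=t^2\partial_t+(2m-1)tx\partial_x .
\]
These fields have weights $k-m$, $0$ and $1$. The monomials of negative weight
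are $\partial_t,Y_0,\ldots,Y_{m-1}$. So a nonzero $V$ vanishes at $0\in J$
exactly when its order is nonnegative.

\begin{lemma}
\label{lem:lead}
The function $\ell=\LL(0,\cdot)$ is quadratic, and all leading parts belong to
\[
\mathfrak s=\operatorname{span}\{\partial_t,K_0,K_1,Y_0,\ldots,Y_{2m-1}\}.
\]
Moreover, one of the following holds:
\begin{enumerate}
\item[(A)] some $V\in\g$ has order $0$;
\item[(B)] no element has order $0$, and some $V\in\g$ has leading part $Y_k$
with $m<k\le2m-1$;
\item[(C)] $m=1$, and some $V\in\g$ has leading part $K_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the dilations $(t,x)\mapsto(rt,r^mx)$, as $r\to0$, the Lagrangian
converges to $\ell$ and a suitable multiple of $V$ converges to its leading
part, both in $C^\infty_{\rm loc}$. The vanishing of the Euler--Lagrange
expression of $V\LL+\LL D\xi$ passes to the limit. So leading parts are
symmetries of $\ell$, and one of them has nonnegative weight.

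The fields $\partial_t$ and $Y_{m-1}$ are symmetries of $\ell$ of weight $-1$.
The algebra they generate contains $\partial_t$ and $\partial_x$, so a nonzero
field of positive weight cannot commute with both. Taking brackets repeatedly,
we obtain a nonzero symmetry of $\ell$ of weight $0$. It has the form
$c_1t\partial_t+(c_2x+c_3t^m/m!)\partial_x$; for $m=1$ we use
Lemma~\ref{lem:sym}(a) here. By \eqref{kappa},
\[
\bigl((c_2-mc_1)w+c_3\bigr)(\log\ell'')'=(2m-1)c_1-2c_2 .
\]
If $c_2\ne mc_1$, the left side has a zero. Then the right side vanishes and
$\ell''$ is constant. If $c_2=mc_1$, then $c_3\ne0$ and
$\ell''=Ce^{-c_1w/c_3}$. Superlinearity in both directions forces $c_1=0$, so
$\ell''$ is again constant.

By \eqref{kappa}, every leading part now has $\kappa=0$. That is, $\xi=\xi(t)$
and $\eta=(m-\frac12)\xi'x+\psi(t)$. Its function $Q$ must be a polynomial of
degree at most $2m-1$ along each solution of $x^{(2m)}=0$. Taking $x=0$ and
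$x=t^{2m-1}$, we get $\deg\psi\le2m-1$ and $\deg\xi\le2$. So the leading part
lies in $\mathfrak s$.

Suppose that (A) and (B) fail. Then each element of nonnegative order has
order $1$, with a nonzero $K_1$-coefficient. So all these elements are
multiples of a single $V$. We have
\[
[\partial_t,K_1]=2K_0,\qquad[K_1,Y_k]=(k-2m+1)Y_{k+1}.
\]
Hence the bracket with $V$ raises any negative order by exactly one. An
element of negative order would thus lead to (A). It follows that $\dim\g=1$.
Then $m=1$ and $Y_2\notin\mathfrak s$, which gives (C).
\end{proof}

\begin{lemma}
\label{lem:B}
In case (B), every monomial in the Taylor series of $V$ has $(m-1)$-weight at
least $k-m+1$, which is the $(m-1)$-weight of $Y_k$.
\end{lemma}

\begin{proof}
Put $j=k-m$, so that $1\le j\le m-1$. The monomials of $V$ other than $Y_k$
have weight at least $j+1$. The $(m-1)$-weight is the weight minus the degree.

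\emph{The case $m\ge3$.} Monomials of degree $p\le0$ satisfy the claim. Those
of degree $p\ge2$ have $(m-1)$-weight at least $2m-3\ge j+1$. It remains to
exclude the terms of degree $1$ and weight $j+1$. They are
\[
c_1t^{i+1}x\partial_t+c_2t^ix^2\partial_x,\qquad i=j+1-m,
\]
where terms with a negative exponent are absent. Expand $\sigma$ in powers of
$z$, giving $t$, $x_l$ and $w$ the weights $1$, $m-l$ and $0$. Its part of
weight $0$ is constant. Its part of weight $1$ has the form
$\sigma_1=tf_1(w)+x_{m-1}f_2(w)$. So the part of weight $j+1$ of $V\sigma$ is
$Y_k\sigma_1$, which is divisible by $t^j$. In the part of weight $j+1$ of
$\kappa(V)$, the terms linear in $(x_0,x_1)$ are
\[
(2m+1)c_1t^{i+1}x_1+\bigl((2m-1)(i+1)c_1-4c_2\bigr)t^ix_0 .
\]
Since $i+1<j$, equation \eqref{kappa} gives $c_1=c_2=0$.

\emph{The case $m=2$.} Here $k=3$, and we must show that $V$ vanishes to third
order at the origin of the plane. Every element of $\g$ of nonnegative order
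has order exactly $1$. It has no constant or linear terms, because
$x\partial_t$ does not occur in $\mathfrak s$. The quadratic part $P$ of $V$ is
a combination of $tx\partial_t$, $x^2\partial_x$ and $x^2\partial_t$, so it
vanishes on the line $x=0$. We must prove that $P=0$.

No leading part involves $\partial_t$ as a monomial, since its bracket with
$Y_3$ would produce an element of order $0$. As $\dim\g\ge2$, some $Z\in\g$ has
leading part $K_1$, $Y_0$ or $Y_1$.

Suppose that $K_1$ occurs. Since $[K_1,Y_3]=0$, the bracket $[Z,V]$ has no
terms of weight at most $2$, so it is zero. Its cubic terms show that $K_1$
commutes with the part of $P$ of lowest weight. The brackets of $K_1$ with the
three monomials above are
\[
2t^2x\partial_t-3tx^2\partial_x,\qquad3tx^2\partial_x,\qquad
4tx^2\partial_t-3x^3\partial_x .
\]
They are linearly independent, so $P=0$.

Suppose that $K_1$ does not occur. Then all elements of nonnegative order are
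multiples of $V$. If $Z$ has leading part $Y_0$, its constant term is
$\partial_x+c\,\partial_t$. The field $[Z,V]$ has no constant term, and its
linear part $(\partial_x+c\,\partial_t)P$ does not contain $Y_1$. So
$[Z,V]\in\R V$, and this linear part is zero. Thus $P$ is constant in a
direction transversal to the line $x=0$, and $P=0$.

If $Z$ has leading part $Y_1$, it has no constant term, and the flow of its
linear part $\Lambda$ moves the line $x=0$. The field $[Z,V]$ has no constant
or linear terms, so $[Z,V]\in\R V$ and $[\Lambda,P]\in\R P$. The zero set of
$P$ is therefore invariant under the flow of $\Lambda$. It has interior
points, and again $P=0$.
\end{proof}

\subsection{Regularity at a fixed jet}
\label{sec:an}

Multiply $\LL$ by a constant so that $\ell''=1$. Then $\sigma(0,w)=0$ for all
$w$, and
\begin{equation}
\label{sig0}
|\sigma(z,w)|\le C_R|z|\qquad\text{for }|w|\le R\text{ and small }|z| .
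\end{equation}
We use \eqref{kappa} to carry this estimate to large values of $w$. Fix $a>0$
with $a\ge m-1$, and let
\[
\delta_r(t,x_0,\ldots,x_m)=(rt,r^ax_0,r^{a-1}x_1,\ldots,r^{a-m}x_m).
\]
The pull-back $\delta_r^*$ multiplies a monomial field of $a$-weight $q$ by
$r^q$. Also $(\delta_r^*V)(\sigma\circ\delta_r)=\kappa(\delta_r^*V)$.

\begin{lemma}
\label{lem:trans}
Let $V\in\g$, and suppose that $V_r=r^{-q}\delta_r^*V\to\hat V$ in
$C^\infty_{\rm loc}$ as $r\to0$. Let $\Gamma\subset J$ be a compact set such
that $\delta_r\Gamma$ shrinks to $0$. Suppose that the $w$-component of
$\hat V$ has no zero on $\Gamma\times\{0\}$. If $r$, $|v|$ and
$\operatorname{dist}(\zeta,\Gamma)$ are small, then
\[
|\sigma(\delta_r(\zeta,v))|\le C\bigl(|v|+|\delta_r\zeta|\bigr).
\]
\end{lemma}

\begin{proof}
Near $\Gamma\times\{0\}$ the fields $V_r$ are bounded and uniformly
transversal to $\{w=0\}$. So an orbit of $V_r$ joins $(\zeta,v)$, in time at
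most $C|v|$, to a point $(\zeta',0)$ with $|\zeta'-\zeta|\le C|v|$. Along it,
$\sigma\circ\delta_r$ has the bounded derivative $\kappa(V_r)$. At $(\zeta',0)$
use \eqref{sig0}, and note that $\delta_r$ does not increase distances in $J$.
\end{proof}

\begin{lemma}
\label{lem:F}
In cases (A) and (B), there are $\varepsilon,C>0$ such that
$|\sigma(z,w)|\le Cd$ whenever $0<d\le\varepsilon$ and, for some $r$,
\begin{equation}
\label{region}
0<t\le r\le d^2,\qquad|x_j|\le d\sqrt r\,t^{m-1-j}\ \ (j<m),\qquad
|w|\le d/\sqrt r .
\end{equation}
\end{lemma}

\begin{proof}
On \eqref{region} we have $|z|\le Cd$. Note also that the $w$-component of a
point field at $(t,0,\ldots,0)$ is $\partial_t^m\eta(t,0)$.

In case (B), take $a=m-1$ and $q=k-m+1$. By Lemma~\ref{lem:B} and Taylor's
formula the limit $\hat V$ exists, and $\hat\eta(t,0)=t^k$. Apply
Lemma~\ref{lem:trans} with $\Gamma=\{(1,0,\ldots,0)\}$, at the scale $t$. The
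point $\delta_t^{-1}(z,w)$ is within $Cd\sqrt r$ of $\Gamma\times\{0\}$, and
the estimate follows.

In case (A), let the leading part be $c_0K_0+c_1Y_m$, and take $a=m-\frac12$.
All monomials of $V-c_0K_0$ have $a$-weight at least $\frac12$. This is clear
for $Y_m$, and for monomials of positive weight and degree $p\le1$. For $p\ge2$
the $a$-weight is at least $i+2m-1\ge1$, because $i\ge0$ when $m=1$, by
Lemma~\ref{lem:sym}(a). Hence, in $C^\infty_{\rm loc}$,
\[
\delta_r^*V=c_0K_0+\sqrt r\,\hat V+O(r),\qquad\hat\eta(t,0)=c_1t^m .
\]
Let $\Gamma=\{(\vartheta,0,\ldots,0):0\le\vartheta\le1\}$. The point
$\delta_r^{-1}(z,w)$ is within $Cd$ of $\Gamma\times\{0\}$. If $c_0=0$, then
$c_1\ne0$ and Lemma~\ref{lem:trans} gives the estimate.

Otherwise we may take $c_0=1$. Write the orbit of $V$ through $(z,w)$ as
$\delta_{re^s}(\pi(s))$. The flow of $K_0$ is $\delta_{e^s}$, and
$\kappa(K_0)=0$. So, as long as $\pi$ stays bounded,
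\[
\frac{d\pi}{ds}=O(\sqrt{re^s}),\qquad\frac{d\sigma}{ds}=O(\sqrt{re^s}).
\]
Follow the orbit until $re^s=d^2$. Both $\pi$ and $\sigma$ change by $O(d)$. At
the final point $|w|\le C$ and $|z|\le Cd^2$, so \eqref{sig0} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in cases (A) and (B)]
Let $x$ be a minimizer on $[0,T]$ with $z_x(0)=0$, and put $w=x^{(m)}$. We
prove \eqref{goal} in three steps.

\emph{Step 1: $\nu(r)=o(\sqrt r)$.} Otherwise there is $d>0$ such that
$\nu=\nu(r)\ge d\sqrt r$ for arbitrarily small $r$. We may take $d$ as small as
we like. Apply Lemma~\ref{lem:F} with $(\nu/d)^2$ in place of $r$. By
\eqref{nu}, we get $\LL_{ww}(z_x(t),v)\ge\frac12$ for $0<t\le r$ and
$|v|\le d^2/\nu$. Then \eqref{excess} gives
\[
\int_0^r\E(z_x,0,w)\,dt\ge\frac14\,\frac{\nu^2}{r+\nu^2/d^2}\ge\frac{d^2}8 .
\]
This is impossible for small $r$, since the integrand is integrable.

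\emph{Step 2: comparison with a polynomial.} Put $M=1+\nu(r)/r$ and
$\omega=\omega(r)=M\sqrt r$. By Step 1, $\omega(r)\to0$. Let $P_r$ be the
polynomial of degree less than $m$ that has the same first $m$ moments on
$[0,r]$ as $w$. By scaling,
\begin{equation}
\label{proj}
\max_{[0,r]}|P_r|\le\frac{C_1}r\int_0^r|w|\,dt\le C_1M .
\end{equation}
The arc $\bar x$ with $z_{\bar x}(0)=0$ and $\bar x^{(m)}=P_r$ has the same jet
as $x$ at time $r$.

Apply Lemma~\ref{lem:F} with $d=(C_1+1)\omega$. For $z=z_x(t)$ or
$z=z_{\bar x}(t)$, with $0<t\le r$, and for $|v|\le(C_1+1)M$, it gives
$\LL_{ww}(z,v)=1+O(\omega)$. Since $|z|\le C\omega$ and $M\ge1$, integration
from $v=0$ yields
\[
\LL_w(z,v)=\ell'(v)+O(\omega M),\qquad\LL(z,v)=\ell(v)+O(\omega M^2).
\]
The function $\ell'(P_r)$ is a polynomial of degree less than $m$, so
$\int_0^r\ell'(P_r)(w-P_r)\,dt=0$. Also $\int_0^r|w-P_r|\,dt\le CMr$. By the
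minimality of $x$,
\begin{align*}
\int_0^r\E(z_x,P_r,w)\,dt
&\le\int_0^r\bigl\{\LL(z_{\bar x},P_r)-\LL(z_x,P_r)
-\LL_w(z_x,P_r)(w-P_r)\bigr\}\,dt\\
&\le C\omega M^2r=C\omega^3 .
\end{align*}
Now \eqref{excess} with $N=M$ gives, for all small $r$,
\begin{equation}
\label{camp}
\int_0^r|w-P_r|\,dt\le C\,\omega(r)^{3/2}\sqrt r .
\end{equation}

\emph{Step 3: iteration.} By \eqref{proj} and \eqref{camp}, for
$0<\vartheta<1$,
\[
\omega(\vartheta r)\le C_2\,\omega(r)
\Bigl(\sqrt\vartheta+\sqrt{\omega(r)/\vartheta}\Bigr).
\]
Fix $\vartheta$ with $2C_2\sqrt\vartheta\le\vartheta^{2/5}$. Then fix a small
$r_0$ with $\omega\le\vartheta^2$ on $(0,r_0]$. For $r_i=\vartheta^ir_0$ we
obtain $\omega(r_i)\le Cr_i^{2/5}$, and so by \eqref{camp}
\[
\frac1{r_i}\int_0^{r_i}|w-P_{r_i}|\,dt\le Cr_i^{1/10}.
\]
The first inequality in \eqref{proj}, applied to $w-P_{r_i}$ on $[0,r_{i+1}]$,
shows that $|P_{r_{i+1}}-P_{r_i}|\le Cr_i^{1/10}$ there. These bounds are
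summable, so $\max_{[0,r_i]}|P_{r_i}|$ is bounded. Hence $\nu(r_i)\le Cr_i$,
which is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (C)]
Now $m=1$, and
\[
\xi=\xi(t)=t^2+O(|t|^3),\qquad\eta=tx+O(|t|^3+|x|^3).
\]
Let $x$ be a minimizer on $[0,T]$ with $x(0)=0$ and $T$ small.

\emph{Step 1: $x(r)=o(\sqrt r)$.} Suppose that $\mu=|x(r)|\ge d\sqrt r$ for
some $d>0$ and arbitrarily small $r$. On some subinterval of $[0,r]$, the
function $|x|$ passes from $\mu/2$ to $\mu$ and stays between these values.
With $a=\frac12$ and $q=1$, we have
$\hat V=t^2\partial_t+(tx+cx^3)\partial_x$ for some $c$. Its $w$-component at
$w=0$ is $x$. Apply Lemma~\ref{lem:trans} at the scale $\mu^2$, with
$\Gamma=[0,d^{-2}]\times\{\frac12\le|x|\le1\}$. On the subinterval we get
$\LL_{ww}(z_x,v)\ge\frac12$ for $|v|\le\varepsilon/\mu$, where $\varepsilon>0$
does not depend on $r$. By \eqref{excess},
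\[
\int_0^r\E(z_x,0,\dot x)\,dt\ge
\frac14\,\frac{\mu^2/4}{\mu^2/d^2+\mu^2/(2\varepsilon)} .
\]
The right side is a positive constant, which contradicts integrability.

\emph{Step 2: the orbits of $V$.} For $t>0$, put $y=x/t$ and $w_*=\eta/\xi$.
Then
\begin{equation}
\label{wstar}
|w_*-y|\le Ct(1+|y|)^3 .
\end{equation}
Along an orbit of $V$ we have $\dot y=(w_*-y)/t$. So $(1+|y|)^{-2}$ is a
Lipschitz function of $t$ along it, with constant $2C$. By Step 1,
$t(1+|y|)^2\to0$ along the minimizer. Hence, for small $t$, the orbit through
$(t,x(t))$ runs back to the origin with $y$ and $w_*$ bounded.

\emph{Step 3: Noether's integral.} Normalize $B(0)=0$, and put
\[
\mathcal N(z,v)=\xi\LL(z,v)+(\eta-\xi v)\LL_w(z,v)-B(z).
\]
Then $\mathcal N_v=\xi(w_*-v)\LL_{ww}$, and $\mathcal N\to0$ when $z\to0$ with
$v$ bounded. Along an orbit of $V$ we have $Q=0$ and $V\LL=\xi\,d\LL/dt$. So
$\mathcal N(z,w_*)=\xi\LL-B$ is constant along it, by \eqref{sym}. By Step 2,
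for small $t$ the function $\mathcal N(z_x(t),\cdot)$ therefore attains its
strict maximum $0$ at $v=w_*$.

For small $t>0$ we have $\xi>0$, so $x$ is smooth on $(0,T]$ by
Proposition~\ref{prop:tan}. By Noether's theorem, $\mathcal N(z_x,\dot x)$
equals a constant $c_*\le0$ there. If $c_*=0$, then $\dot x=w_*$. In that case
$x$ is an orbit, its slope is bounded, and \eqref{goal} holds.

Suppose that $c_*<0$. Then $|\dot x|\to\infty$ as $t\downarrow0$. Replacing $x$
by $-x$ if necessary, we have $\dot x\to+\infty$, and so $y\to+\infty$. At a
time when $0\le\dot x\le w_*$ we would have $c_*\ge\mathcal N(z_x,0)$, which is
impossible for small $t$. So $\dot x>w_*$ for small $t$, and \eqref{wstar}
gives $\dot y\ge-C(1+y)^3$ along $x$. Integrating from $0$, we get
$(1+y)^{-2}\le2Ct$. This contradicts Step 1, and completes the proof.
\end{proof}

\section{Conclusions}

For smooth scalar Tonelli problems, the regularity of autonomous first-order
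minimizers is the first case of a general rule: $m$ point symmetries
regularize a problem of order $m$. Among Lie algebras of analytic vector
fields, only the dimension matters, since each algebra of smaller dimension
preserves a locally defined Lagrangian with a Lavrentiev gap. For systems,
Theorem~\ref{thm:free} settles the question at every jet where the action is
free. We have not obtained a complete criterion for systems at the remaining
jets. Our arguments also use the smoothness of $\LL$ and hypothesis (H2), and
we make no claim about nonsmooth or degenerate Lagrangians.

\end{document}
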